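# A Simple Streaming Algorithm for Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair $k$-center clustering, the data are split into groups, and each group may supply only a prescribed number of centers. Guo, Lin, Jia and Chen showed that one pass and $O(k\log\alpha)$ memory suffice for an approximation ratio of $5+\epsilon$, where $\alpha$ is the aspect ratio. Their proof, given for two groups, goes through a constrained vertex-cover problem, and a later approach uses maximum flow. We prove the theorem with neither. During the stream, we solve ordinary $k$-center on the whole dataset and on each group. Afterwards, a single farthest-first traversal restores fairness in $O(k^2)$ time. This traversal uses no estimate of the optimal radius, and its analysis is one application of the pigeonhole principle. For completeness, we also cover any number of groups by a condensed form of the flow argument.

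## 1 Introduction

Fair $k$-center clustering models the task of summarizing a dataset without over-representing any part of it. The input is a set $S=S_1\cup\dots\cup S_m$ of points in $m$ disjoint groups. We may choose at most $k_l$ centers from $S_l$, and we want every point to be close to a center.

When the data arrive as a stream, most points must be discarded before it is clear which group should serve which region. Guo et al. (2026) showed that a ratio of $5+\epsilon$ is nevertheless attainable in one pass. This paper gives a short, self-contained proof of their theorem.

### 1.1 Related Work

**Offline fair $k$-center.** Farthest-first traversal is a 2-approximation for ordinary $k$-center (Gonzalez 1985). Kleindessner, Awasthi and Morgenstern (2019) used it to obtain ratio 5 for two groups. They compute an unconstrained solution, swap centers within clusters, and then rerun the traversal on the remaining clusters of the over-represented group, seeded with the other group's centers. These steps revisit the dataset. Jones, Nguyen and Nguyen (2020) obtained ratio 3 for any number of groups by matching.

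**Streaming fair $k$-center.** Ordinary $k$-center has one-pass $(2+\epsilon)$-approximations (McCutchen and Khuller 2008; Guha 2009). With group quotas, the polynomial-time one-pass ratio fell from $17+\epsilon$ (Kale 2019) to $7+\epsilon$ (Lin, Guo and Jia 2024), and then to $5+\epsilon$ (Guo et al. 2026, Thm. 2 and Cor. 1). The last paper treats $m=2$ and defers larger $m$ to a full version. Its proof has three cases. The hardest peels an auxiliary graph by vertex degree while maintaining a three-part invariant.

The simplest earlier route we know is that of Lin et al. (2026, Sec. 4). They store a well-separated set for the whole dataset and one for each group. For each guess of the optimal radius, they connect these sets in a network and compute a maximum flow. Their result is stated for Euclidean space, but replacing $\sqrt3$ by $2$ in their argument gives ratio $5+\epsilon$ in every metric and for every $m$.

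### 1.2 Our Contributions

- We reduce two-group fair $k$-center to three unconstrained clusterings (Thm. 1). The reduction needs no auxiliary graph, matching or flow. It also needs no radius guess and no separation between the stored points, so it runs only once.
- We deduce the theorem of Guo et al. with the same ratio, memory and post-streaming time (Cor. 1). We prove every step, including the treatment of the unknown optimal radius.

Storing one global set beside the per-group sets is due to Lin et al. (2026), and repairing a quota by a seeded traversal is due to Kleindessner et al. (2019). The new step is to run the traversal on the stored centers alone, seeded with a cover of the *entire* other group. That cover may exceed its own quota, but a seed becomes a center only when it replaces one.

Sec. 4 extends the theorem to general $m$. It shortens the argument of Lin et al. (2026), and we claim no new idea there.

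## 2 Preliminary and Algorithmic Framework

Let $S=S_1\cup\dots\cup S_m$ be a finite dataset in a metric space with distance $d$. Different data points may share a location. Write $d(s,C)=\min_{c\in C}d(s,c)$, with $d(s,\emptyset)=\infty$. Given nonnegative integer quotas with $k_1+\dots+k_m=k$, a set $C\subseteq S$ is *fair* if $|C\cap S_l|\le k_l$ for all $l$. We assume that a nonempty fair set exists. The optimal radius is

$$r^*=\min_{C\text{ fair}}\ \max_{s\in S}\ d(s,C).$$

Fix an optimal set $C^*$. For each $s\in S$, fix a point of $C^*$ within distance $r^*$ of $s$, and call it the *optimal center* of $s$.

The aspect ratio $\alpha$ is the largest distance in $S$ divided by the smallest nonzero one, and we read $\log\alpha$ as at least 1. Memory is measured in stored points, and a distance evaluation takes unit time. The algorithm knows neither $r^*$ nor $\alpha$.

### 2.1 Algorithmic Framework

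**Definition 1.** A *$\rho$-cover* of $X\subseteq S$ is a set $\Gamma\subseteq X$ with $|\Gamma|\le k$ and $d(x,\Gamma)\le\rho$ for all $x\in X$.

The algorithm has two stages.

- **Streaming stage.** Compute $\rho$-covers of $S$ and of each group, with $\rho$ close to $2r^*$. This is ordinary $k$-center and ignores the quotas.
- **Post-streaming stage.** Make the cover of $S$ fair by moving each of its points a distance of at most $\rho+r^*$.

### 2.2 The Streaming Stage

This stage is standard; see, for example, Kale (2019, Sec. 1). We include the proofs for completeness.

**Lemma 1.** *Two points with the same optimal center are within distance $2r^*$. Hence a subset of $S$ whose pairwise distances all exceed $2r^*$ has at most $k$ points.*

*Proof.* The first claim is the triangle inequality. The second follows because $|C^*|\le k$. ∎

A *run with threshold $\lambda$* starts from $\Gamma=\emptyset$ and applies the following rule.

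> When a point $x$ arrives, add it to $\Gamma$ if $d(x,\Gamma)>\lambda$.

Every point seen is within $\lambda$ of $\Gamma$, and the points of $\Gamma$ are more than $\lambda$ apart. By Lem. 1, a run with $\lambda\ge 2r^*$ therefore produces a $\lambda$-cover. Since $r^*$ is unknown, we try all scales in parallel.

**Lemma 2.** *Let $X\subseteq S$ and $0<\delta\le1$. One pass over $X$ finds a $2(1+\delta)r^*$-cover of $X$ using $O(\delta^{-1}k\log\alpha)$ memory.*

*Proof.* Simulate a run with threshold $(1+\delta)^j$ for every $j\in\mathbb Z$, and discard a run once it holds $k+1$ points.

Runs that have made the same decisions share one stored set. Thus we keep a set for each interval of exponents, starting with the single interval $\mathbb Z$. When $x$ arrives, an interval with set $\Gamma$ can split only at $\lceil\log_{1+\delta}d(x,\Gamma)\rceil$, and only if $0<d(x,\Gamma)<\infty$. Over the whole stream there are at most $\log_{1+\delta}\alpha+2$ such positions, which gives the memory bound.

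For a surviving interval $I$, let $\lambda_I$ be the infimum of its thresholds. Its set is a $\lambda_I$-cover, and we return the set with the smallest $\lambda_I$. To bound this value, let $I^*$ be the interval containing the least threshold that is at least $2r^*$, or the lowest interval if $r^*=0$. Its stored points are more than $2r^*$ apart, so it survives by Lem. 1. Moreover, $\lambda_{I^*}\le2(1+\delta)r^*$. ∎

## 3 Post-streaming Stage for Two Groups

### 3.1 Overview

Let $A$, $\Gamma_1$ and $\Gamma_2$ be covers of $S$, $S_1$ and $S_2$. If $A$ has too many points of $S_1$, we keep $k_1$ of them and move the others. We choose the points to keep farthest-first, starting from $\Gamma_2$.

> **Algorithm 1: Restoring fairness**
>
> **Input:** Covers $A,\Gamma_1,\Gamma_2$ and quotas $k_1,k_2$.
>
> **Output:** A center set $C$.
>
> 1. If $A$ is fair, return $A$. Otherwise, name the groups so that $|A\cap S_1|>k_1$.
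> 2. Set $K\leftarrow\emptyset$. Repeat $k_1$ times: add to $K$ a point of $(A\cap S_1)\setminus K$ that is farthest from $\Gamma_2\cup K$.
> 3. In $A$, replace each point of $(A\cap S_1)\setminus K$ by a nearest point of $\Gamma_2\cup K$. Return the resulting set $C$.

### 3.2 Analysis

**Theorem 1.** *Let $m=2$ and $\rho\ge r^*$, and let $A,\Gamma_1,\Gamma_2$ be any $\rho$-covers of $S,S_1,S_2$. In $O(k^2)$ time, Alg. 1 returns a fair set $C$ with $d(s,C)\le2\rho+r^*$ for all $s\in S$.*

*Proof.* The claim is immediate if $A$ is fair, so assume $|A\cap S_1|>k_1$.

*Radius.* Let $a_1,\dots,a_{k_1}$ be the points chosen in Step 2, in order, and let $a_{k_1+1}$ be the point that one more round would choose. The longest move in Step 3 has length $D=d(a_{k_1+1},\Gamma_2\cup K)$. Since $a_{k_1+1}$ was a candidate in every round,

$$d\bigl(a_i,\ \Gamma_2\cup\{a_1,\dots,a_{i-1}\}\bigr)\ \ge\ D\qquad\text{for } i=1,\dots,k_1+1.\tag{1}$$

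At most $k_1$ optimal centers lie in $S_1$. So among these $k_1+1$ points, either two have the same optimal center, or one has its optimal center in $S_2$. In the first case, the two points are within $2r^*$ of each other. In the second, the point is within $r^*+\rho$ of $\Gamma_2$. Either way, (1) gives $D\le\rho+r^*$. In particular, $D$ is finite, so Step 3 is well defined. Every $s\in S$ now satisfies

$$d(s,C)\le d(s,A)+D\le2\rho+r^*.$$

*Fairness.* We have $C\cap S_1=K$, which has exactly $k_1$ points. Since $|C|\le|A|\le k$, at most $k-k_1=k_2$ points of $C$ lie in $S_2$.

*Runtime.* For each point of $A\cap S_1$, maintain a nearest point of $\Gamma_2\cup K$. This takes $O(k^2)$ time initially and $O(k)$ time per round. ∎

Combining the two stages gives the theorem of Guo et al. (2026).

**Corollary 1.** *For every $\epsilon\in(0,1]$, fair $k$-center with two groups has a deterministic one-pass $(5+\epsilon)$-approximation for any arrival order. It takes $O(k^2)$ time after the stream. Its memory is $O(\epsilon^{-1}k\log\alpha)$, which is $O(k\log\alpha)$ for constant $\epsilon$.*

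*Proof.* Apply Lem. 2 with $\delta=\epsilon/4$ to $S$, $S_1$ and $S_2$ during the same pass. This yields $\rho$-covers with $\rho=(2+\epsilon/2)r^*$. By Thm. 1, Alg. 1 returns a fair set of radius at most $2\rho+r^*=(5+\epsilon)r^*$. ∎

## 4 Extension to General $m$

When the number of groups is unrestricted, the problem contains bipartite matching. Take a bipartite graph with sides $U,V$ and no isolated vertices, and view $U$ as a set of locations at mutual distance 1. For each edge $uv$, place a point of group $v$ at location $u$, and give every group quota 1. A fair set of radius 0 exists exactly when some matching covers $U$, so any algorithm with a finite ratio must find such a matching.

We therefore replace the traversal by a matching step, following Jones et al. (2020) and Lin et al. (2026). The only outside fact we use is that a maximum bipartite matching can be found in polynomial time (Hopcroft and Karp 1973).

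**Theorem 2.** *For every $m$ and every $\epsilon\in(0,1]$, fair $k$-center has a deterministic, polynomial-time, one-pass $(5+\epsilon)$-approximation using $O(\epsilon^{-1}mk\log\alpha)$ memory.*

*Proof.* Put $\delta=\epsilon/4$ and $\rho=2(1+\delta)r^*$. Use Lem. 2 to compute a $\rho$-cover $\Gamma_l$ of each $S_l$. Run the same procedure on $S$, and keep the set $A_I$ of every surviving interval $I$.

Give group $l$ exactly $k_l$ slots. Placing a point $a$ in one of them costs $d(a,\Gamma_l)$. For each $I$, place the points of $A_I$ in distinct slots so that the largest cost $b_I$ is as small as possible. This takes one matching computation for each of the at most $mk$ possible costs.

Choose $I$ to minimize $\lambda_I+b_I$. Move each point of $A_I$ to a nearest point of $\Gamma_l$, where $l$ is the group of its slot. The resulting set is fair and has radius at most $\lambda_I+b_I$.

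It remains to bound this minimum. For the interval $I^*$ in the proof of Lem. 2, we have $\lambda_{I^*}\le\rho$, and the points of $A_{I^*}$ have distinct optimal centers by Lem. 1. Since $C^*$ is fair, each of these points can take its own slot in the group of its optimal center, at cost at most $r^*+\rho$. Hence

$$\lambda_{I^*}+b_{I^*}\le2\rho+r^*=(5+\epsilon)r^*.\qquad ∎$$

For fixed $m$ and $\epsilon$, the memory is again $O(k\log\alpha)$. Some dependence on $m$ is necessary: with $\Theta(k)$ groups, every one-pass constant-factor approximation needs $\Omega(k^2)$ bits (Kale 2019, Thm. 1).

## 5 Conclusion

For two groups, the one-pass $(5+\epsilon)$-approximation follows from three ordinary $k$-center computations and one farthest-first traversal. The ratio is $2+1+2$: from a data point to a stored center, from there to an optimal center, and from there to a stored point of the required group. Thm. 1 makes no assumption about how the three covers were obtained, so it applies in any model of computation that can supply them.
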